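\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\Jo}{J_{\mathrm{out}}}
\newcommand{\Jc}{J_{\mathrm{ctl}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\title{Dense Outputs and Growth Rigidity\\ in Projected Linear Dynamics\\[0.5em]
\rule{0.85\textwidth}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a bounded operator $T$ on a real or complex Banach space has
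an orbit with a dense finite-dimensional projection. If $T$ is not power
bounded and no scalar output $(f(T^nx))_n$ is dense, we prove that
$T^n=n^j\rho^n(\Phi(n)+o(1))$ in operator norm, where $j\ge0$ is an integer,
$\rho$ is the spectral radius, and $\Phi\ne0$ is almost periodic. On real
spaces this yields an exact dichotomy: either some scalar output is dense in
$\R$, or every scalar output splits into finitely many residue classes on
which it is bounded or asymptotic to some $cn^j\rho^n$. On reflexive spaces,
an operator without complex eigenvalues has dense outputs of every finite
dimension unless it is power bounded. For a real matrix, the largest
dimension of a dense output is the rank of the group generated by the phases
of its growing eigenvalues. For complex matrices of every size, we
characterize the existence of a dense scalar output, which Shkarin had done
in sizes two and three.
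\end{abstract}

\section{Introduction}

A matrix never has a dense orbit, so the theory of hypercyclicity lives on
infinite-dimensional spaces \cite{BM}. Puig \cite{Puig} recently showed that
a form of topological transitivity returns in finite dimensions once only a
projection of the state is observed. For wrapped weighted shifts $W$, and
for a class of residual shifts $I+W$, that paper determines when every
source output can be carried exactly to every target output by an initial
control that vanishes as the horizon grows.

Each target, however, needs its own control. In the classical theory,
transitivity produces a single orbit that approaches every target. After
projection this implication fails: an expanding wrapped shift steers, yet
its outputs are geometric sequences along residue classes. We therefore ask
which operators have one orbit with a dense projection, and what the
remaining operators look like. For complex scalar outputs the question goes
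back to Kim, Peris and Song \cite{KPS}. Under an additional normalization,
they found such orbits for a diagonal operator on $\CC^2$ and for every
weighted shift on $\ell^q$, $1<q<\infty$, that is not power bounded. The
unnormalized property is Shkarin's \emph{weak numerical hypercyclicity}
\cite[Proposition~1.5]{Shkarin}. Shkarin gave sufficient conditions for it,
described the norm closure of the class on reflexive spaces, and
characterized it on $\CC^2$, on $\CC^3$, and among self-adjoint operators.
A generic version of the normalized property is studied in \cite{BI}. To our
knowledge, there has been no structure theorem for general operators without
a dense output, and no classification for matrices of arbitrary size.

Our main result is such a structure theorem, with no hypothesis on the
Banach space or on the spectrum. If $T$ has no dense scalar output, then
either $T$ is power bounded or its powers grow like those of a Jordan block,
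with an almost periodic leading coefficient (Theorem~\ref{thm:rigidity}).
The same law governs each unbounded scalar output. Thus, if $\|T^n\|$ or a
single scalar output grows like $\sqrt n$, $\log n$ or $2^n/n$, then some
scalar output is dense. On real spaces we turn this into a necessary and
sufficient condition (Theorem~\ref{thm:real}). On reflexive spaces, the
absence of eigenvalues together with unbounded powers gives dense outputs of
every finite dimension (Theorem~\ref{thm:noeig}).

For real matrices, the largest dimension of a dense output is an arithmetic
invariant, the phase rank (Theorem~\ref{thm:realmatrix}). It is attained in
the channel geometry of \cite{Puig}, with one arbitrarily small control
serving all targets. For complex matrices and scalar outputs, we show that
one of Shkarin's four eigenvalue conditions must hold, whatever the size of
the matrix (Theorem~\ref{thm:complexmatrix}). As an application, wrapped
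shifts have no dense outputs, while suitable residual shifts on $\R^d$ reach
the largest possible dimension $\lfloor d/2\rfloor$.

\begin{definition}[Dense outputs]
Let $Z$ be a Banach space over $\F\in\{\R,\CC\}$, let $T\in\LL(Z)$, and set
$Y=\F^p$. A \emph{$p$-output} of $T$ is a sequence $(PT^nx)_{n\ge0}$ with
$x\in Z$ and $P\in\LL(Z,Y)$. It is \emph{dense} if its terms form a dense
subset of $Y$, and \emph{scalar} if $p=1$.
\end{definition}

A \emph{subquotient} is a space $M/N$, where $N\subseteq M$ are closed
invariant subspaces. We keep the same letter for the induced operator. By
the Hahn--Banach theorem, every output on a subquotient is an output of $T$.
Eigenvalues of a real operator are those of its complexification, and $T^*$
is the Banach adjoint. We write $\TT$ for the unit circle. Numbers
$z_1,\dots,z_k\in\TT$ are \emph{independent} if
$\prod z_\ell^{q_\ell}\ne1$ for all nonzero $q\in\mathbb Z^k$. By
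Kronecker's theorem \cite{Cassels}, the sequence
$(z_1^n,\dots,z_k^n)_{n\ge0}$ is then dense in $\TT^k$.

\section{From Vanishing Controls to Dense Outputs}

\paragraph{Steering that can be repeated.}
Vanishing controls give a dense output provided that the corrected system
can be steered again. The first lemma is the usual Baire argument for
universal families \cite{GE}.

\begin{lemma}[Repeated steering]\label{lem:baire}
Let $\Gamma$ be a nonempty subset of a Banach space, and let
$F_n:\overline\Gamma\to Y$ be continuous. Suppose that for all
$\omega\in\Gamma$, $v\in Y$ and $\varepsilon>0$ there are $\omega'\in\Gamma$
and $n\ge0$ with $\|\omega'-\omega\|<\varepsilon$ and $F_n(\omega')=v$. Then
$(F_n(\omega))_n$ is dense in $Y$ for all $\omega$ in a dense $G_\delta$
subset of $\overline\Gamma$.
\end{lemma}

\begin{proof}
For each nonempty open $V\subseteq Y$, the set $\bigcup_nF_n^{-1}(V)$ is
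open and dense in the complete space $\overline\Gamma$. Intersect over a
countable base of $Y$.
\end{proof}

The next hypothesis is the scalar form of the two limits in the block
characterization of steering in \cite{Puig}.

\begin{lemma}[Scalar steering test]\label{lem:test}
Let $x\in Z$ and let $E$ be a linear subspace of $Z^*$. Suppose that for
every $f\in E$ there is $g\in E$ with
\[
\sup_n\frac{|g(T^nx)|}{1+|f(T^nx)|}=\infty.
\]
Then $T$ has a dense scalar output.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:baire} with $\Gamma=E$ and $F_n(f)=f(T^nx)$. The
correction $\frac{v-f(T^nx)}{g(T^nx)}\,g$ reaches $v$ at time $n$ and tends
to zero along a subsequence.
\end{proof}

\paragraph{Compactness of normalized powers.}
We call $T$ \emph{tight} if $T^{n_k}/\|T^{n_k}\|$ has a norm-convergent
subsequence whenever $\|T^{n_k}\|\to\infty$. The closest precursors of the
next result are conditions (1.20.3) and (1.20.4) of \cite{Shkarin}, which
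concern a single orbit.

\begin{proposition}[Tightness]\label{prop:tight}
Suppose that $T$ has no dense $p$-output. If $p=1$, or if $T^{**}$ has no
nonzero finite-dimensional invariant subspace, then $T$ is tight.
\end{proposition}

\begin{proof}
Let $w_k=\|T^{n_k}\|\to\infty$ and $B_k=T^{n_k}/w_k$. All limits in this
proof are taken along a fixed free ultrafilter. Define bilinear forms on
$Z\times Z^*$ by
\[
b(x,f)=\lim f(B_kx),\qquad \beta_k(x,f)=f(B_kx)-b(x,f).
\]
Then $\|\beta_k\|\le2$ and $\beta_k\to0$ pointwise. It suffices to prove
that $\lim\|\beta_k\|=0$, since $(B_k)$ then has a Cauchy subsequence.

\emph{Step 1: $\lim\|\beta_k(\cdot,f)\|=0$ for every $f\in Z^*$.}
The functionals with this property form a closed subspace $N$. It is
$T^*$-invariant because $\beta_k(x,T^*f)=\beta_k(Tx,f)$. Suppose that
$f_1,\dots,f_p$ are linearly independent modulo $N$, and put
\[
P=(f_1,\dots,f_p),\qquad E=\{x: b(x,f_1)=\dots=b(x,f_p)=0\}.
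\]
Let $f$ be a nonzero combination of the $f_\ell$. On a finite-dimensional
complement of $E$ we have $\beta_k(\cdot,f)\to0$ in norm. On $E$ we have
$\beta_k(\cdot,f)=fB_k$. Since $f\notin N$, it follows that
$\lim\|fB_k|_E\|>0$. By compactness of the unit sphere of $\F^p$, the
adjoints of $PB_k|_E$ are uniformly bounded below for $k$ in a set of the
ultrafilter. For these $k$, each $y\in Y$ has a preimage in $E$ of norm at
most $C\|y\|$, with $C$ independent of $k$.

Given $x\in E$ and $v\in Y$, let $h_k\in E$ be such a preimage of
$v/w_k-PB_kx$. Then $h_k\to0$ and $PT^{n_k}(x+h_k)=v$.
Lemma~\ref{lem:baire} gives a dense $p$-output, a contradiction. Hence the
invariant subspace $N^\perp\subseteq Z^{**}$ has dimension less than $p$.
Under either hypothesis it is zero, so $N=Z^*$.

\emph{Step 2: $\lim\|\beta_k\|=0$.}
Otherwise there are unit vectors $u_k\in Z$ and $g_k\in Z^*$ with
$\lim\beta_k(u_k,g_k)\ne0$. If $b\ne0$, fix $f_0$ with $b(\cdot,f_0)\ne0$
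and set
\[
O=\{x:b(x,f_0)\ne0\},\qquad
\pi_xf=f-\frac{b(x,f)}{b(x,f_0)}f_0\quad(x\in O).
\]
If $b=0$, set $O=Z$, $f_0=0$ and $\pi_xf=f$. In both cases
$b(x,\pi_xf)=0$. Let $\Gamma$ be the set of tuples $(x,f_1,\dots,f_p)$ with
$x\in O$ and $b(x,f_\ell)=0$ for $1\le\ell\le p$.

Fix such a tuple and $v\in Y$. For small $\delta>0$ put
$x_k=x+\delta u_k\in O$ and $\pi_k=\pi_{x_k}$. Uniformly in $k$, we have
$\pi_kf_\ell-f_\ell=O(\delta)f_0$ and $\pi_kg_k-g_k=O(1)f_0$. Step~1 gives
\[
\lim\beta_k(x_k,\pi_kf_\ell)=0,\qquad
\lim\beta_k(x_k,\pi_kg_k)=\lim\beta_k(x,g_k)+\delta\lim\beta_k(u_k,g_k).
\]
The second limit vanishes for at most one value of $\delta$, which we avoid.
Then
\[
t_{k,\ell}=\frac{v_\ell/w_k-\beta_k(x_k,\pi_kf_\ell)}{\beta_k(x_k,\pi_kg_k)}
\longrightarrow0.
\]
The functionals $f_{k,\ell}=\pi_k(f_\ell+t_{k,\ell}g_k)$ satisfy
$b(x_k,f_{k,\ell})=0$ and $f_{k,\ell}(T^{n_k}x_k)=v_\ell$. So the tuple
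$(x_k,f_{k,1},\dots,f_{k,p})$ lies in $\Gamma$, reaches $v$, and is within
$O(\delta)+o(1)$ of the given tuple. Lemma~\ref{lem:baire} again gives a
dense $p$-output.
\end{proof}

\section{Growth Rigidity on Banach Spaces}

A sequence $(y_n)_{n\ge0}$ in a Banach space is \emph{almost periodic} if it
is a uniform limit of finite sums $\sum z_\ell^nc_\ell$, with $z_\ell\in\TT$
and coefficients in the space, complexified if $\F=\R$. Its \emph{means}
\[
\widehat y(z)=\lim_{N\to\infty}\frac1N\sum_{n<N}\bar z^{\,n}y_n,
\qquad z\in\TT,
\]
exist and determine it \cite{BvN}. Its \emph{exponents} are the $z$ with
$\widehat y(z)\ne0$.

\begin{theorem}[Growth rigidity]\label{thm:rigidity}
Let $T$ be a bounded operator on a real or complex Banach space $Z$. Suppose
that $T$ is not power bounded and has no dense scalar output. Let
$\rho\ge1$ be its spectral radius and put $U=T/\rho$. Then there are an
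integer $j\ge0$ and a nonzero $S\in\LL(Z)$ commuting with $T$ such that
\[
\bigl\|n^{-j}\rho^{-n}T^n-U^nS\bigr\|\longrightarrow0,
\]
the sequence $(U^nS)$ is almost periodic in $\LL(Z)$, and $U$ is power
bounded on $\overline{SZ}$. In particular, $\|T^n\|\asymp n^j\rho^n$, and
$T$ and $T^*$ have a common eigenvalue of modulus $\rho$.
\end{theorem}

The proof filters $Z$ by invariant subspaces with power-bounded quotients.
We show that each step of the filtration raises the growth by exactly one
power of $n$, and that there are finitely many steps.

\paragraph{Almost periodic vectors.}
Let $U$ be power bounded on a Banach space $G$. A vector $y\in G$ is
\emph{almost periodic} if $(U^ny)$ is. An \emph{eigenfunctional} of $G$ with
phase $z\in\TT$ is a bounded $\F$-linear map $\xi:G\to\CC$ with
$\xi U=z\xi$. When $G$ is a subspace of $Z$, we fix a bounded extension of
each $\xi$ to $Z$ and denote it by the same letter.

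If $(D_n)$ is relatively compact in $\LL(Z)$ and $UD_n-D_{n+1}\to0$, then
its set $\DD$ of cluster points satisfies
\begin{equation}\label{eq:cluster}
\DD\text{ is compact},\qquad U\DD=\DD.
\end{equation}
Indeed, if $D_{n_k}\to S$, then $D_{n_k+1}\to US$, and $U$ maps every
cluster point of $(D_{n_k-1})$ to $S$. The next two lemmas use only
classical facts and are proved in Appendix~\ref{app:ap}.

\begin{lemma}[Detection by eigenfunctionals]\label{lem:ap}
Let $U$ be power bounded on $G$.
\begin{enumerate}
\item[\rm(a)] If $K\subseteq G$ is compact and $UK=K$, then every vector of
$K$ is almost periodic.
\item[\rm(b)] Let $y$ be almost periodic, $f\in G^*$ and $z\in\TT$. There is
an eigenfunctional $\xi$ with phase $z$ such that $\xi(y)$ is the mean of
$(f(U^ny))$ at $z$. In particular, eigenfunctionals separate almost periodic
vectors.
\end{enumerate}
\end{lemma}

\begin{lemma}[Identification of the limit]\label{lem:drift}
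Let $U\in\LL(Z)$ be power bounded on a closed invariant subspace $G$. Let
$(D_n)$ be relatively compact in $\LL(Z)$, with $UD_n-D_{n+1}\to0$, and let
all its cluster points have range in $G$. Suppose that
$\bar z^{\,n}\xi(D_nx)$ converges for every $x\in Z$ and every
eigenfunctional $\xi$ of $G$, where $z$ is the phase of $\xi$. Then there is
a cluster point $S$ such that these limits equal $\xi(Sx)$, the sequence
$(U^nS)$ is almost periodic, and $\|D_n-U^nS\|\to0$.
\end{lemma}

\paragraph{The gap below linear growth.}
We normalize powers by a regular majorant, in the spirit of K\'erchy
\cite{Kerchy}.

\begin{lemma}[Regular normalization]\label{lem:gauge}
Let $U$ be tight, with spectral radius at most $1$.
\begin{enumerate}
\item[\rm(a)] If $\gamma_n\to\infty$, $\gamma_{n+1}/\gamma_n\to1$ and
$\|U^n\|=O(\gamma_n)$, then $D_n=U^n/\gamma_n$ is relatively compact and
$UD_n-D_{n+1}\to0$.
\item[\rm(b)] If $U$ is not power bounded, then $(\gamma_n)$ can be chosen
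so that $(D_n)$ has a nonzero cluster point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every subsequence has a further subsequence along which either
$D_n\to0$, or $\|D_n\|$ has a positive limit. In the second case
$\|U^n\|\to\infty$ and tightness applies. Also
$UD_n=(\gamma_{n+1}/\gamma_n)D_{n+1}$.

(b) Put $M_\varepsilon=\max_n\|U^n\|e^{-\varepsilon n}$ and
$\gamma_n=\inf_{\varepsilon>0}M_\varepsilon e^{\varepsilon n}$. Then
$\gamma_n\ge\|U^n\|$, and $\log\gamma_n$ is concave, nondecreasing and
$o(n)$. Hence $\gamma_n\to\infty$ and $\gamma_{n+1}/\gamma_n\to1$. At an
index attaining $M_\varepsilon$ we have $\gamma_n=\|U^n\|\ge M_\varepsilon$.
Since $M_\varepsilon\to\infty$ as $\varepsilon\to0$, there are infinitely
many such indices.
\end{proof}

The next three statements use the following hypothesis, which passes to
subquotients:
\[
U\text{ has spectral radius at most }1
\text{ and is tight on every subquotient of }Z.\tag{H}
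\]

\begin{lemma}[No sublinear growth]\label{lem:gap}
Assume {\rm(H)}. Let $G$ be a closed invariant subspace such that $U$ is
power bounded on $G$ and on $Z/G$. If $\|U^n\|=o(n)$, then $U$ is power
bounded.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lem:gauge} gives a cluster set $\DD$ of
$(U^n/\gamma_n)$ containing some $S\ne0$. Since $\gamma_n\to\infty$, every
element of $\DD$ vanishes on $G$ and has range in $G$. Choose $x$ with
$Sx\ne0$. By \eqref{eq:cluster} and Lemma~\ref{lem:ap}, applied to
$K=\DD x$, there is an eigenfunctional $\xi$ of $G$ with $\xi(Sx)=1$. Let
$z$ be its phase and put $\alpha_m=\bar z^{\,m}\xi(U^mx)$.

The functional
\[
\chi_n=\gamma_n^{-1}(\bar z^{\,n}\xi U^n-\xi)-\bar z^{\,n}\xi S
\]
vanishes on $G$, and its norm tends to zero along a subsequence. The orbit
$(U^mx)$ is bounded modulo $G$, and $\xi(SU^mx)=z^m$. We may therefore fix
$n\ge1$ such that
\[
\left|\frac{\alpha_{m+n}-\alpha_m}{\gamma_n}-\bar z^{\,n}\right|
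=|\chi_n(U^mx)|\le\frac12\qquad\text{for all }m\ge0.
\]
Summing over $m=0,n,\dots,(q-1)n$ gives
$|\alpha_{qn}-\alpha_0|\ge q\gamma_n/2$ for all $q$. This contradicts
$\|U^{qn}\|=o(q)$.
\end{proof}

\paragraph{The power-bounded filtration.}
Tightness has the following immediate consequence. If
$\|U^{n_k}\|\to\infty$ on a subquotient, then
\begin{equation}\label{eq:sep}
\text{its functionals $f$ with }\|fU^{n_k}\|=o(\|U^{n_k}\|)
\text{ do not separate its points}.
\end{equation}
Indeed, they annihilate the range of any cluster point of
$U^{n_k}/\|U^{n_k}\|$, and such a cluster point has norm one.

\begin{lemma}[Canonical filtration]\label{lem:chain}
Assume {\rm(H)}. There are closed invariant subspaces
$Z=Z_0\supseteq Z_1\supseteq\cdots$ such that $Z_{s+1}$ is the smallest
closed invariant subspace of $Z_s$ with power-bounded quotient. If
$Z_s\ne0$, then $Z_{s+1}\ne Z_s$. On $Z/Z_{s+1}$ one has $\|U^n\|=O(n^s)$.
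\end{lemma}

\begin{proof}
Let $Z_{s+1}$ be the common kernel of all $f\in Z_s^*$ with
$\sup_n\|fU^n\|<\infty$. It is closed and invariant. These functionals
separate $Z_s/Z_{s+1}$, so $U$ is power bounded there by \eqref{eq:sep}. If
$U$ is power bounded on $Z_s/N$, then every functional vanishing on $N$ is
of this kind, and hence $Z_{s+1}\subseteq N$.

If $U$ is power bounded on $Z_s$, then $Z_{s+1}=0$. Otherwise apply
Lemma~\ref{lem:gauge} on $Z_s$ and take $S\in\DD$ and $f$ with $fS\ne0$. By
\eqref{eq:cluster}, the functionals $fSU^n=fU^nS$ are bounded. Thus
$Z_{s+1}\ne Z_s$.

We prove the growth bound by induction, the case $s=0$ being known. Work in
$Z/Z_{s+1}$ and put $G=Z_s/Z_{s+1}$. Given $x$, choose $y_n\equiv U^nx$
modulo $G$ with $y_0=x$ and $\|y_n\|\le C(n+1)^{s-1}\|x\|$. Then
\[
U^nx=y_n+\sum_{m<n}U^{n-1-m}(Uy_m-y_{m+1}).
\]
Each $Uy_m-y_{m+1}$ lies in $G$, where $U$ is power bounded. The bound
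follows.
\end{proof}

By minimality, the filtration of $Z/Z_s$ consists of the spaces $Z_t/Z_s$,
$t\le s$. The filtration of $Z_s$ consists of the spaces $Z_t$, $t\ge s$.

\begin{proposition}[Leading term]\label{prop:lead}
Assume {\rm(H)}, let $s\ge1$, and suppose that $Z_{s+1}=0$. Then
$(n^{-s}U^n)$ has a cluster point $S$ such that $\overline{SZ}=Z_s$, the
sequence $(U^nS)$ is almost periodic, and $\|n^{-s}U^n-U^nS\|\to0$.
\end{proposition}

\begin{proof}
Put $G=Z_s$ and $D_n=n^{-s}U^n$. By Lemmas~\ref{lem:gauge}
and~\ref{lem:chain}, the sequence $(D_n)$ is relatively compact,
$UD_n-D_{n+1}\to0$, and all cluster points have range in $G$. We check the
remaining hypothesis of Lemma~\ref{lem:drift}. Let $\xi$ be an
eigenfunctional of $G$ with phase $z$. The functional $\eta=\bar z\xi U-\xi$
vanishes on $G$, and
\begin{equation}\label{eq:telescope}
\bar z^{\,n}\xi U^n-\xi=\sum_{m<n}\bar z^{\,m}\eta U^m.
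\end{equation}

\emph{The case $s=1$.}
The map $\eta\mapsto\bar z\eta U$ is power bounded on the space of bounded
$\F$-linear maps $Z/G\to\CC$. By \eqref{eq:telescope}, its Ces\`aro averages
at $\eta$ are $\bar z^{\,n}\xi D_n-\xi/n$, so they are relatively compact.
By the mean ergodic theorem \cite[Section~2.1]{Krengel}, Ces\`aro averages
of an orbit of a power-bounded operator converge as soon as they have a
cluster point. Lemma~\ref{lem:drift} now provides $S$.

The subspace $M=\overline{SZ}\subseteq Z_1$ is invariant, and
$\|U^n\|=o(n)$ on $Z/M$. Lemma~\ref{lem:gap}, applied to
$Z_1/M\subseteq Z/M$, shows that $U$ is power bounded on $Z/M$. Minimality
gives $M=Z_1$.

\emph{The case $s\ge2$.}
By induction, the proposition applied to $Z/Z_s$ gives an operator
$S'':Z/Z_s\to Z_{s-1}/Z_s$ with dense range. The first case applied to
$Z_{s-1}$ gives $S':Z_{s-1}\to Z_s$ with dense range. Being a cluster point
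of $U^n/n$, the operator $S'$ vanishes on $Z_s$.

Fix $x\in Z$, and let $y\in Z_{s-1}$ represent $S''(x+Z_s)$. Since $\eta$
vanishes on $Z_s$,
\[
\eta(U^mx)=m^{s-1}\bigl(\eta(U^my)+o(1)\bigr).
\]
Evaluating \eqref{eq:telescope} at $y$ gives
$\frac1n\sum_{m<n}\bar z^{\,m}\eta(U^my)\to\xi(S'y)$. Evaluating it at $x$
and summing by parts, we obtain
\[
\bar z^{\,n}\xi(D_nx)
=\frac1{n^s}\sum_{m<n}m^{s-1}\bar z^{\,m}\eta(U^my)+o(1)
\longrightarrow\frac1s\,\xi(S'y).
\]
Lemma~\ref{lem:drift} provides $S$, with $\xi(Sx)=\xi(S'y)/s$ for every
$\xi$. Both $Sx$ and $S'y$ are almost periodic, so $Sx=S'y/s$ by
Lemma~\ref{lem:ap}(b). Thus $sS$ is the composition
$Z\to Z_{s-1}/Z_s\to Z_s$ of two bounded maps with dense range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
By Proposition~\ref{prop:tight}, $T$ is tight on every subquotient. Since
$\rho\ge1$, so is $U$, and (H) holds.

Let $Z_\infty=\bigcap_sZ_s$. By Lemma~\ref{lem:chain}, the functionals $f$
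for which $\|fU^n\|$ grows at most polynomially separate $Z/Z_\infty$. By
\eqref{eq:sep}, there is no sequence $n_k\to\infty$ with
$\|U^{n_k}\|\ge n_k^k$ on this space. Hence $\|U^n\|=O(n^K)$ on $Z/Z_\infty$
for some $K$. If $s\ge1$ and $Z_s\ne0$, then $Z_s/Z_{s+1}\ne0$. By
Proposition~\ref{prop:lead}, $(n^{-s}U^n)$ then has a nonzero cluster point
on $Z/Z_{s+1}$, which forces $s\le K$. So there is a last index $j$ with
$Z_j\ne0$.

If $j\ge1$, Proposition~\ref{prop:lead} supplies $S$. If $j=0$, then $U$ is
power bounded, so $\rho>1$ and $\|T^n\|\to\infty$. Since
$1\le\|U^n\|\le C$, tightness of $T$ makes $(U^n)$ relatively compact, with
nonzero cluster points. Apply Lemma~\ref{lem:drift} with $G=Z$ and
$D_n=U^n$.

In both cases $\|U^{n+m}S\|\le C\|U^nS\|$, and a nonzero almost periodic
sequence does not tend to zero. Hence $\inf_n\|U^nS\|>0$ and
$\|T^n\|\asymp n^j\rho^n$. Finally, some mean $S_z$ of $(U^nS)$ is nonzero,
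and $TS_z=S_zT=\rho zS_z$. Thus $\rho z$ is an eigenvalue of both $T$ and
$T^*$.
\end{proof}

\begin{corollary}[Asymptotics of scalar outputs]\label{cor:output}
Suppose that $T$ has no dense scalar output and that $a_n=f(T^nx)$ is an
unbounded scalar output. Then
\[
a_n=n^j\rho^n\bigl(\varphi(n)+o(1)\bigr)
\]
for an integer $j\ge0$, a number $\rho\ge1$ with $n^j\rho^n\to\infty$, and a
nonzero almost periodic sequence $\varphi$. Moreover:
\begin{enumerate}
\item[\rm(a)] there is $g\in Z^*$ with $g(T^nx)=\rho^n\varphi(n)$ for all
$n$;
\item[\rm(b)] for each exponent $z$ of $\varphi$ there is a bounded
$\F$-linear $\xi_z:Z\to\CC$ with $\xi_z(T^nx)=n^j\rho^n(z^n+o(1))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $M$ be the closed span of the orbit of $x$, and let
$N=\{y\in M:f(T^ny)=0\text{ for all }n\}$. Apply
Theorem~\ref{thm:rigidity} on $M/N$ and put $\varphi(n)=f(U^nSx)$. If
$\varphi=0$, then $Sx=0$ in $M/N$, and $S=0$ because $x$ is cyclic. Hence
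$\varphi\ne0$. For (a), take $g=fS$. For (b), Lemma~\ref{lem:ap}(b) gives an
eigenfunctional $\xi_z$ of the closure of the range of $S$, with phase $z$
and $\xi_z(Sx)=1$. Extend it to $M/N$. Finally, lift $g$ and $\xi_z$ to $M$
and extend them to $Z$.
\end{proof}

\paragraph{Outputs of every dimension.}
In the absence of eigenvalues, the same tools apply to vector outputs.

\begin{theorem}[Operators without eigenvalues]\label{thm:noeig}
Suppose that $T^{**}$ has no eigenvalue; for instance, let $Z$ be reflexive
and let $T$ have no eigenvalue. Then either $T$ is power bounded, or $T$ has
a dense $p$-output for every $p\ge1$.
\end{theorem}

\begin{proof}
Suppose that $T$ is not power bounded and has no dense $p$-output for some
$p$. For a closed invariant subspace $M$, the operator $(T|_M)^{**}$ is the
restriction of $T^{**}$ to $M^{\perp\perp}$. By
Proposition~\ref{prop:tight}, both $T$ and $U=T/\rho$ are tight on every
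such $M$, where $\rho\ge1$ is the spectral radius of $T$.

There is a compact set $\DD\subseteq\LL(Z)$ with $U\DD=\DD$ that contains a
nonzero operator. This follows from Lemma~\ref{lem:gauge} if $U$ is not
power bounded. Otherwise take the cluster set of $(U^n)$, as in the case
$j=0$ above. Choose $x$ with $K=\DD x\ne\{0\}$, and let $G$ be the closed
span of $K$. Vectors with bounded $U$-orbit are dense in $G$. If $U$ were
not power bounded on $G$, tightness would give an operator of norm one on
$G$ vanishing on all of them, which is impossible. By Lemma~\ref{lem:ap}(a),
$G$ contains a nonzero almost periodic vector. A nonzero mean of its orbit
is an eigenvector of $T$, and hence of $T^{**}$, a contradiction.
\end{proof}

\section{The Exact Dichotomy on Real Spaces}

For real outputs, the only alternative to density is to behave along residue
classes much as a wrapped shift does.

\begin{theorem}[Equivalent characterizations over $\R$]\label{thm:real}
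Let $T$ be a bounded operator on a real Banach space. The following are
equivalent.
\begin{enumerate}
\item[\rm(i)] No scalar output of $T$ is dense in $\R$.
\item[\rm(ii)] For every scalar output $(a_n)$ there is $m\ge1$ such that,
on each residue class modulo $m$, either $a_n$ is bounded or
$a_n\sim cn^j\rho^n$. Here $c\ne0$, $\rho\ge1$ and the integer $j\ge0$ depend
on the output and the class.
\item[\rm(iii)] For every scalar output, the set of its cluster points in
$\R$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate.
Assume (i).

\emph{Step 1: the sequence $\varphi$ in Corollary~\ref{cor:output} is
periodic.}
Write $w_n=n^j\rho^n$. Suppose that an exponent $z$ is not a root of unity,
and let $E=\{\re(c\xi_z):c\in\CC\}$. For $c\ne0$, choose $n_k\to\infty$ with
$cz^{n_k}\to i|c|$. Then
\[
\re\bigl(c\xi_z(T^{n_k}x)\bigr)=o(w_{n_k}),\qquad
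\im\bigl(c\xi_z(T^{n_k}x)\bigr)\sim|c|w_{n_k}.
\]
Since $\im(c\xi_z)\in E$, Lemma~\ref{lem:test} applies and contradicts (i).

Thus all exponents are roots of unity. Suppose that there are infinitely
many, and let $E$ be the linear span of the functionals $\im\xi_z$. For each
$f\in E$ there is $m\ge1$ such that $f(T^nx)=o(w_n)$ along the multiples of
$m$. Choose an exponent $z$ with $z^{2m}\ne1$, and let $N$ be its order.
Along $n=m(1+kN)$ we have $\im\xi_z(T^nx)/w_n\to\im z^m\ne0$.
Lemma~\ref{lem:test} again contradicts (i). So $\varphi$ has finitely many
exponents and is periodic.

\emph{Step 2: finitely many subdivisions suffice.}
Fix an output $a_n=f(T^nx)$. Call a residue class \emph{resolved} if it is a
finite union of residue classes on each of which $a_n$ behaves as in (ii).
We must show that $C_0=\{0,1,2,\dots\}$ is resolved. Suppose that it is not.

Let $C_s=\{mq+r:q\ge0\}$ be unresolved. Then $(a_{mq+r})_q$ is an unbounded
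output of $T^m$, with initial state $T^rx$, and $T^m$ also satisfies (i).
Apply Corollary~\ref{cor:output} and Step~1 to it, and return to the
variable $n=mq+r$. We obtain $\rho_s\ge1$, an integer $j_s\ge0$, a nonzero
periodic function $\varphi_s$ on $C_s$, and $g_s\in Z^*$ such that
\[
a_n=n^{j_s}\rho_s^n\bigl(\varphi_s(n)+o(1)\bigr),\qquad
g_s(T^nx)=\rho_s^n\varphi_s(n)\qquad(n\in C_s).
\]
Split $C_s$ into finitely many residue classes on which $\varphi_s$ is
constant. One of them, $C_{s+1}$, is unresolved, and $\varphi_s$ must vanish
on it. This defines an infinite chain $C_0\supseteq C_1\supseteq\cdots$.

On $C_{s+1}$ we have $a_n=o(n^{j_s}\rho_s^n)$. Hence the pairs
$(\rho_s,j_s)$ strictly decrease in lexicographic order. Only finitely many
admissible pairs lie below a pair $(1,j)$, so every $\rho_s$ exceeds $1$.
Therefore $g_s(T^nx)$ is unbounded on $C_s$, while $g_t(T^nx)=0$ on $C_s$
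for all $t<s$. Lemma~\ref{lem:test}, with $E=\spn\{g_s:s\ge0\}$, contradicts
(i).
\end{proof}

\paragraph{Powers.}
A real operator $T$ has a dense scalar output if and only if $T^m$ has one,
for any given $m\ge1$. Indeed, a dense output of $T$ has an unbounded
cluster set on some residue class modulo $m$, so $T^m$ violates (iii). The
converse is trivial.

\paragraph{Why the complex case differs.}
On the complex space $\ell^2\oplus\ell^2$ consider
\[
T(x,y)=(Vx+VKy,\,Vy),\qquad
V=\operatorname{diag}(z^\ell)_{\ell\ge0},\quad
K=\operatorname{diag}(\kappa_\ell)_{\ell\ge0},
\]
where $z\in\TT$ is not a root of unity. The scalar outputs have the form
$ng(z^n)+O(1)$, with $g(\zeta)=\sum\kappa_\ell c_\ell\zeta^\ell$ and
$(c_\ell)$ summable. If $\kappa_\ell=1/\ell!$, then $g$ is entire. A nonzero
$g$ has finitely many zeros $\zeta\in\TT$, and at each of them
$g(\zeta e^{it})\sim bt^q$ for some $b\ne0$ and integer $q\ge1$. The cluster
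points of $ng(z^n)$ thus lie on finitely many lines, and no output is dense.
Here $(U^nS)$ has infinitely many exponents, so Theorem~\ref{thm:rigidity}
would be false with a trigonometric polynomial as leading coefficient.

If instead $\kappa_\ell=1$, then $T$ is not tight, because $\|T^n\|\sim n$
and $\|V^n-V^m\|=2$ for $n\ne m$. Hence $T$ has a dense scalar output. The
two operators have the same eigenvalues and the same Jordan block sizes.

\section{Spectral--Toral Classification for Matrices}

Let $T\in\LL(\F^d)$. Call an eigenvalue $\lambda$ \emph{growing} if
$|\lambda|>1$, or if $|\lambda|=1$ and $\lambda$ has a Jordan block of size
at least two. Its \emph{phase} is $\lambda/|\lambda|$. The \emph{phase rank}
$\tau(T)$ is the rank of the subgroup of $\TT$ generated by the phases of
the growing eigenvalues. It is the largest number of independent phases
among them. Every output is the sum of a bounded sequence and an exponential
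polynomial in the growing eigenvalues.

For a growing $\lambda$ with phase $z$, put $w_\lambda(n)=|\lambda|^n$ if
$|\lambda|>1$, and $w_\lambda(n)=n+1$ otherwise. There are a vector
$e_\lambda$ in its generalized eigenspace in $\CC^d$ and a complex-linear
functional $\xi_\lambda$, vanishing on the other generalized eigenspaces,
such that
\begin{equation}\label{eq:mode}
\xi_\lambda(T^ne_\lambda)=w_\lambda(n)z^n.
\end{equation}
If $|\lambda|>1$, take an eigenvector. Otherwise take an eigenvector $e'$
and a vector $e_\lambda$ with $Te_\lambda=\lambda(e_\lambda+e')$, and let
$\xi_\lambda(e_\lambda)=\xi_\lambda(e')=1$.

The obstruction to density is algebraic. Call a subset of $\R^p$
\emph{thin} if it lies within bounded distance of the zero set of a nonzero
polynomial $Q$. Finite unions of thin sets are thin. The space $\R^p$ is not
thin: if the top homogeneous part of $Q$ is nonzero at $e$, then $Q$ has no
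zero within any fixed distance of $te$ for large $t$.

\begin{lemma}[Algebraic confinement]\label{lem:thin}
Let $y_n=\sum c_{\lambda,j}n^j\lambda^n\in\R^p$ be a finite sum with
$c_{\lambda,j}\in\CC^p$ and $\lambda\ne0$. Suppose that the phases of the
$\lambda$ generate a group of rank $k<p$. Then, for every bounded sequence
$(b_n)$ in $\R^p$, the cluster set of $(y_n+b_n)$ is thin.
\end{lemma}

\begin{proof}
Passing to residue classes modulo a suitable $m$ replaces each $\lambda$ by
$\lambda^m$. We may thus assume that the group of phases is free, with basis
$z_1,\dots,z_k$. Let $\mathcal R$ be the ring of sequences spanned over
$\CC$ by the $n^j\rho^n$, with $\rho>0$ and integer $j\ge0$. Every nonzero
element is asymptotic to a nonzero multiple of one such term, so
$\mathcal R$ is an integral domain.

The coordinates of $y_n$ are obtained from Laurent polynomials
$F_1,\dots,F_p\in\mathcal R[\zeta_1^{\pm1},\dots,\zeta_k^{\pm1}]$ by
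evaluating the coefficients at $n$ and setting $\zeta_\ell=z_\ell^n$. Since
$p>k$, these are algebraically dependent over the fraction field of
$\mathcal R$. Clearing denominators gives a finite relation
\[
\sum_\alpha q_\alpha(n)\,y_n^\alpha=0\qquad\text{for all }n,
\]
with $q_\alpha\in\mathcal R$ not all zero. Divide by the fastest-growing
$n^j\rho^n$ that occurs in the $q_\alpha$. The coefficients then converge to
those of a nonzero polynomial $Q$, and $Q$ vanishes at every cluster point
of $(y_n)$. Every cluster point of $(y_n+b_n)$ lies within $\sup\|b_n\|$ of
such a point.
\end{proof}

\begin{theorem}[Exact output dimension for real matrices]
\label{thm:realmatrix}
Let $T\in\LL(\R^d)$ and $Y=\R^p$, with $p\ge1$. The following are
equivalent.
\begin{enumerate}
\item[\rm(i)] $T$ has a dense $p$-output.
\item[\rm(ii)] $p\le\tau(T)$.
\item[\rm(iii)] There are a linear map $P:\R^d\to Y$ and injective linear
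maps $\Jo,\Jc:Y\to\R^d$, with $P\Jo=I_Y$ and $P\Jc=0$, having the following
property. For every $u\in Y$ with no zero coordinate, the output
$\bigl(PT^n(\Jo u+\Jc h)\bigr)_n$ is dense for all $h$ in a dense $G_\delta$
subset of $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:thin} gives (i)$\Rightarrow$(ii), and (iii)$\Rightarrow$(i)
is clear. Assume (ii), and choose growing eigenvalues
$\lambda_1,\dots,\lambda_p$ with independent phases $z_1,\dots,z_p$. The
$2p$ numbers $\lambda_\ell,\bar\lambda_\ell$ are distinct. For $c\in\CC^p$
put $Jc=2\re\sum_\ell c_\ell e_{\lambda_\ell}$. By \eqref{eq:mode},
\[
\xi_{\lambda_\ell}(T^nJc)=w_{\lambda_\ell}(n)z_\ell^nc_\ell.
\]
Set $P=(\re\xi_{\lambda_\ell})_\ell$, $\Jo u=Ju$ and $\Jc h=J(ih)$. Taking
$n=0$ gives injectivity and the two channel identities.

Fix $u$ with no zero coordinate. Given $h,v\in Y$, put $c=u+ih$ and choose
$n_k\to\infty$ with $z_\ell^{n_k}c_\ell\to i|c_\ell|$ for every $\ell$. Then
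$\re(z_\ell^{n_k}c_\ell)\to0$ and
$\re(iz_\ell^{n_k})\to-u_\ell/|c_\ell|\ne0$. Adding to $h_\ell$ the
correction
\[
\frac{v_\ell/w_{\lambda_\ell}(n_k)-\re(z_\ell^{n_k}c_\ell)}
{\re(iz_\ell^{n_k})},
\]
which tends to zero, makes the output at time $n_k$ equal to $v$.
Lemma~\ref{lem:baire} with $\Gamma=Y$ proves (iii).
\end{proof}

Conjugate eigenvalues have inverse phases, so $\tau(T)\le\lfloor d/2\rfloor$
for real $T$. Ernst \cite{Ernst} obtained the complementary bound
$\lceil d/2\rceil$ for the dimension of a subspace with dense orbit, with
independent rotations as extremal examples.

\begin{theorem}[Dense scalar outputs of complex matrices]
\label{thm:complexmatrix}
An operator $T\in\LL(\CC^d)$ has a dense scalar output if and only if it has
growing eigenvalues $\lambda_1,\lambda_2,\lambda_3$, not necessarily
distinct, such that
\[
|\lambda_1|=|\lambda_2|\ge|\lambda_3|
\qquad\text{and}\qquad
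\frac{\lambda_1}{\lambda_2},\ \frac{\lambda_3}{|\lambda_3|}
\ \text{ are independent}.
\]
\end{theorem}

\begin{proof}
Sufficiency is due to Shkarin: the condition combines the four cases of
\cite[Theorem~1.9]{Shkarin}. A short proof is included in
Appendix~\ref{app:suff}.

Suppose that there is no such triple, and let $(a_n)$ be a scalar output.
Choose $m$ divisible by the order of every root of unity that is a ratio of
growing eigenvalues. On a residue class modulo $m$,
\[
a_{mq+r}=\sum_\mu Q_\mu(q)\mu^q+O(1),
\]
where the $\mu$ are distinct $m$-th powers of growing eigenvalues and the
$Q_\mu$ are nonzero polynomials. If the sum is empty, or if only one $\mu$
has maximal modulus, then the sequence is bounded or tends to infinity in
modulus.

Otherwise two distinct numbers $\lambda_1^m,\lambda_2^m$ have maximal
modulus, and $\lambda_1/\lambda_2$ has infinite order. By assumption, each
phase in the sum has a nonzero power in the group generated by
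$\lambda_1/\lambda_2$. So these phases and their conjugates generate a group
of rank one. Lemma~\ref{lem:thin} applies to the real and imaginary parts,
with $p=2$. In every case the cluster set on the residue class is thin in
$\CC=\R^2$. Hence $(a_n)$ is not dense.
\end{proof}

\section{Weighted Shifts and Their Residualizations}

\paragraph{Wrapped shifts.}
Let $We_\ell=w_\ell e_{\ell-1\bmod d}$ on $\F^d$, with nonzero weights of
product $\Omega$. Since $W^d=\Omega I$, no output of $W$ is dense, although
$W$ steers $\lfloor d/2\rfloor$ outputs when $|\Omega|>1$ \cite{Puig}.
Adding the identity can raise the phase rank from zero to its largest
possible value.

\begin{corollary}[Extremal residual shifts]
Let $W$ be real, with $\Omega=-r^d$ and $r>0$ transcendental. Put
$\theta_\ell=(2\ell+1)\pi/d$. Then $I+W$ has a dense $p$-output if and only
if
\[
p\le\#\{0\le\ell<\lfloor d/2\rfloor:\ r+2\cos\theta_\ell>0\}.
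\]
For $r>2$, this bound equals $\lfloor d/2\rfloor$.
\end{corollary}

\begin{proof}
The characteristic polynomial of $W$ is $t^d+r^d$. The eigenvalues of $I+W$
are therefore simple, and the nonreal ones are $1+re^{\pm i\theta_\ell}$ for
$0\le\ell<\lfloor d/2\rfloor$. Such a pair is growing exactly when
$r+2\cos\theta_\ell>0$. Squaring a relation among the phases gives
\[
\prod_\ell\left(\frac{1+re^{i\theta_\ell}}{1+re^{-i\theta_\ell}}\right)^{q_\ell}=1.
\]
Since $r$ is transcendental, this is an identity of rational functions of
$r$. The linear factors have distinct zeros, so every $q_\ell$ vanishes. Now
apply Theorem~\ref{thm:realmatrix}.
\end{proof}

\paragraph{Infinite shifts.}
Here the arithmetic condition disappears. For the shift itself on complex
$\ell^q$, $1<q<\infty$, the next statement follows from \cite{KPS}.

\begin{corollary}[Polynomials in a weighted shift]
Let $B$ be a bounded unilateral or bilateral weighted shift with nonzero
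weights on $c_0$ or $\ell^q$, $1\le q<\infty$. Let $Q$ be a nonconstant
polynomial over $\F$. Then $Q(B)$ has a dense scalar output if and only if
it is not power bounded. In particular, this holds for $I+B$.
\end{corollary}

\begin{proof}
A power-bounded operator has bounded outputs. For the converse, an
eigenvalue of $Q(B)$ or $Q(B)^*$ yields one of $B$ or $B^*$, respectively.
By Theorem~\ref{thm:rigidity}, it suffices to show that $B$ and $B^*$ cannot
both have eigenvalues. In the unilateral case, one of them is an injective
forward shift and has none. In the bilateral case, write
$Be_n=w_ne_{n-1}$, and let $Bx=\mu x$ and $B^*f=\nu f$ with $x,f\ne0$. Then
$\mu\nu\ne0$ and $x_{n+1}f_{n+1}=(\mu/\nu)x_nf_n\ne0$ for all
$n\in\mathbb Z$. This contradicts $\sum_n|x_nf_n|<\infty$.
\end{proof}

\section{Conclusion}

Repeated steering with vanishing controls produces a dense scalar output for
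every operator whose powers are neither bounded nor governed by the law of
Theorem~\ref{thm:rigidity}. We obtained exact characterizations for scalar
outputs on real Banach spaces, for all outputs of real matrices, and for
scalar outputs of complex matrices. We have not classified vector outputs of
complex matrices. In infinite dimensions, our results for complex or vector
outputs give sufficient conditions for density, and a full characterization
remains open.

\newpage
\section*{Appendix}
\appendix

\section{Almost Periodic Vectors}\label{app:ap}

\begin{proof}[Proof of Lemma~\ref{lem:ap}]
(a) In the equivalent norm $\sup_{n\ge0}\|U^ny\|$, the map $U$ is a
nonexpanding surjection of the compact metric space $K$. Such a map is an
isometry \cite[Section~1.6]{BBI}. Each $y\in K$ therefore has a two-sided
orbit in $K$, and the translates of this orbit are relatively compact in the
uniform norm. This is Bochner's criterion for almost periodicity \cite{BvN}.

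(b) For $y'\in G$, let $\xi(y')$ be the limit of
$\frac1N\sum_{n<N}\bar z^{\,n}f(U^ny')$ along a fixed free ultrafilter.
Power boundedness shows that $\xi$ is bounded and that $\xi U=z\xi$. If
$y\ne0$ is almost periodic and $f(y)\ne0$, then $(f(U^ny))$ has a nonzero
mean. The last assertion follows because almost periodic vectors form a
linear subspace.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Left multiplication by $U$ is power bounded on $\LL(Z,G)$. By
\eqref{eq:cluster} and Lemma~\ref{lem:ap}(a), the sequence $(U^nS)$ is
almost periodic for every $S$ in the cluster set $\DD$.

By Dirichlet's approximation theorem, the sets
$\{n\ge N:|z^n-1|<\varepsilon\}$, for $N\ge1$, $z\in\TT$ and
$\varepsilon>0$, have the finite intersection property. Let $S\in\DD$ be the
limit of $(D_n)$ along an ultrafilter containing all of them. For every
eigenfunctional $\xi$ with phase $z$, we then have
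$\lim_n\bar z^{\,n}\xi(D_nx)=\xi(Sx)$. Consequently,
\[
\xi(D_nx-U^nSx)=\xi(D_nx)-z^n\xi(Sx)\longrightarrow0.
\]
The sequence $(D_n-U^nS)$ is relatively compact, and each of its cluster
points $R$ belongs to $\DD-\DD$. So $Rx$ is an almost periodic vector of $G$
annihilated by all eigenfunctionals. Lemma~\ref{lem:ap}(b) gives $R=0$.
\end{proof}

\section{Sufficiency in Theorem~\ref{thm:complexmatrix}}\label{app:suff}

Let $z_\ell$ be the phase of $\lambda_\ell$. By \eqref{eq:mode}, every
linear combination of the sequences $w_\lambda(n)(\lambda/|\lambda|)^n$,
with $\lambda$ growing, is a scalar output. We construct continuous maps
$H_n:\TT^2\to\CC$ and a point $\gamma\in\TT^2$ with independent coordinates
such that:
\begin{enumerate}
\item[(1)] for every $\omega\in\TT^2$, the sequence
$(H_n(\omega\gamma^n))_n$ is a subsequence of a scalar output;
\item[(2)] for every $v\in\CC$, there is a convergent sequence
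$\sigma_n\to\sigma$ in $\TT^2$ with $H_n(\sigma_n)=v$ for large $n$.
\end{enumerate}
Given $\omega$ and $v$, choose $n_k\to\infty$ with
$\gamma^{n_k}\to\sigma\omega^{-1}$. Then $\sigma_{n_k}\gamma^{-n_k}\to\omega$,
so Lemma~\ref{lem:baire} with $\Gamma=\TT^2$ gives a dense output.

\emph{Case 1: two growing eigenvalues of equal modulus have independent
phases.}
Let $\gamma$ be the pair of phases, let $w(n)$ be their common weight, and
put $H_n(\zeta_1,\zeta_2)=w(n)(\zeta_1+\zeta_2)$. Write $v=e|v|$ with
$e\in\TT$, and let $t_n=|v|/(2w(n))\to0$. Property (2) holds with the two
coordinates $e\bigl(t_n\pm i\sqrt{1-t_n^2}\bigr)$.

\emph{Case 2: there is no such pair.}
The phases $z_1,z_2,z_3$ generate a group of rank at least two, so
$|\lambda_3|<|\lambda_1|$. The phases $z_1,z_2$ generate a group of rank
one. Hence there are $m\ge1$, $\zeta\in\TT$ and integers $a\ne b$ with
$z_1^m=\zeta^a$ and $z_2^m=\zeta^b$. The point $\gamma=(\zeta,z_3^m)$ has
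independent coordinates. Put $A_n=w_{\lambda_1}(mn)$,
$B_n=w_{\lambda_3}(mn)$ and
\[
H_n(\zeta_1,\zeta_2)=A_n(\zeta_1^a-\zeta_1^b)+B_n\zeta_2.
\]
Here $B_n\to\infty$ and $B_n=o(A_n)$. For large $n$, the intermediate value
theorem gives $0<t_n=O(B_n/A_n)$ with
$|v-A_n(e^{iat_n}-e^{ibt_n})|=B_n$. Then
\[
\sigma_n=\left(e^{it_n},\ \frac{v-A_n(e^{iat_n}-e^{ibt_n})}{B_n}\right)\in\TT^2
\]
satisfies $H_n(\sigma_n)=v$ and converges to
$\bigl(1,-i\operatorname{sgn}(a-b)\bigr)$.
\hfill$\square$

\end{document}
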